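# Embezzlement and universal catalysts for the exact catalytic entropy theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wilming proved that if finite-dimensional density matrices satisfy $H(\rho)<H(\rho')$ and $\operatorname{rank}\rho\le\operatorname{rank}\rho'$, then $\rho$ can be turned exactly into $\rho'$ by a unitary that exactly preserves the reduced state of a catalyst. His catalyst is built from $\rho$ and $\rho'$. We determine all the ways of choosing it independently of them: a sequence of finite-dimensional states eventually catalyses every such transition, with no error on system or catalyst, if and only if it is an embezzling family. For example, the tensor powers of almost every qutrit state have this property, and those of a qubit state never do. We also give a quantitative version for systems of fixed dimension $d\ge3$ whose eigenvalues are bounded away from zero and from each other. There, the entropy gain above which a catalyst enables all transitions lies between constant multiples of $\kappa^2$ and $\kappa$, where $\kappa$ is its embezzling error, and both orders are attained.

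## 1 Introduction and results

Let $\rho,\rho'$ be density matrices on a system $S$ and $\sigma$ a density matrix on a catalyst $C$. All systems in this paper are finite-dimensional. We write $\rho\to_\sigma\rho'$ if some unitary $U$ satisfies
$$\operatorname{Tr}_C[U(\rho\otimes\sigma)U^\dagger]=\rho',\qquad \operatorname{Tr}_S[U(\rho\otimes\sigma)U^\dagger]=\sigma .$$
Call $(\rho,\rho')$ *admissible* if $H(\rho)<H(\rho')$ and $\operatorname{rank}\rho\le\operatorname{rank}\rho'$, where $H$ is the von Neumann entropy with natural logarithm. The exact catalytic entropy conjecture (CEC) of Boes et al. [1] was proven by Wilming [3], following an approximate version [2].

**Theorem (CEC [3]).** *If $\rho$ and $\rho'$ are not unitarily equivalent, then $\rho\to_\sigma\rho'$ for some $\sigma$ if and only if $(\rho,\rho')$ is admissible.*

The catalyst in that proof is tailored to the pair. It contains a clock, copies of $\rho$, and parts of a correlated state chosen according to $\rho'$. We ask which catalysts can take its place for all pairs. The unitary may still depend on the pair.

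For nonnegative vectors put $\delta(v,w)=\|v^\downarrow-w^\downarrow\|_1$, where $\downarrow$ means sorting decreasingly and padding with zeros. Applied to spectra, $\delta$ is the trace-norm distance between unitary orbits. A sequence $(\sigma_n)$ is an *embezzling family* [4, 5] if $\delta(\sigma_n\otimes\omega,\sigma_n)\to0$ for every state $\omega$. If $\sigma$ has eigenvalues $q_1\ge q_2\ge\cdots$, put $q(z)=q_{\lceil z\rceil}$ and define its *embezzling error*
$$\kappa(\sigma)=\sup_{1\le a\le2}\int_0^\infty\big|q(z)-a^{-1}q(z/a)\big|\,dz .$$
For $a=k/l$ the integral equals $\delta(\sigma\otimes\mathbb 1_l/l,\ \sigma\otimes\mathbb 1_k/k)$. So $\kappa$ is the worst error made in embezzling at most one bit of randomness.

**Theorem 1 (universal CEC).** *For a sequence $(\sigma_n)$ of density matrices, the following are equivalent.*

(a) *$\kappa(\sigma_n)\to0$.*

(b) *$(\sigma_n)$ is an embezzling family.*

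(c) *For every admissible pair, in every dimension, $\rho\to_{\sigma_n}\rho'$ holds for all sufficiently large $n$.*

(d) *Statement (c) holds for qutrits.*

*If they hold, the threshold for $n$ in (c) is uniform on every compact set of admissible pairs of fixed dimension with $\rho'$ of full rank.*

Embezzling states are the standard example of catalysts that are returned only approximately. By Theorem 1, the error can be removed altogether whenever the CEC allows the transition, and no other sequence of catalysts achieves this.

**Corollary 2.** *The sequence $(\omega^{\otimes n})$ satisfies (c) if and only if the ratios of the nonzero eigenvalues of $\omega$ generate a dense subgroup of the positive reals.*

Thus enough copies of $\operatorname{diag}(\frac12,\frac13,\frac16)$ catalyse any admissible transition exactly. So does a large thermal gas of identical, non-interacting three-level systems with incommensurate level spacings. The group of ratios is familiar from the classification of factors [6, 5] and from entanglement conversion without communication [7].

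Unlike the CEC, Theorem 1 has no classical counterpart with permutations. From a given input, a sequence of catalysts and their permutations reach only countably many outputs.

Our second theorem says how good an embezzler has to be. Fix $d\ge3$ and $0<\eta<2/(d(d+1))$. Let $P_\eta$ be the set of probability vectors $p\in\mathbb R^d$ with $p_d\ge\eta$ and $p_x-p_{x+1}\ge\eta$ for $x<d$. Let $\Delta(\sigma)$ be the infimum of all $\Delta>0$ such that $\rho\to_\sigma\rho'$ whenever both spectra lie in $P_\eta$ and $H(\rho')-H(\rho)\ge\Delta$.

**Theorem 3.** *There are $c,C>0$, depending only on $d$ and $\eta$, such that every $\sigma$ satisfies*
$$c\,\kappa(\sigma)^2\le\Delta(\sigma)\le C\,\kappa(\sigma).$$
*Both orders are attained. Consider the states of dimension $D$ with eigenvalues proportional to*
$$\frac1i\qquad\text{and to}\qquad\frac1i\sin^2\!\Big(\frac{\pi\log i}{\log D}\Big),\qquad i=1,\dots,D. \tag{1}$$
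*As $D\to\infty$, both have $\kappa=\Theta(1/\log D)$. The first has $\Delta(\sigma)=\Theta(1/\log D)$ and the second has $\Delta(\sigma)=\Theta(1/\log^2D)$.*

The first state in (1) is that of van Dam and Hayden [4]. Sine-shaped weights have been used in embezzlement before; see [8] and the references there.

**Corollary 4.** *Fix $d$ and $\eta$ as above. As $\Delta\to0$, the least dimension $D$ of a single catalyst that serves all pairs with spectra in $P_\eta$ and entropy gain at least $\Delta$ satisfies $\log D=\Theta(\Delta^{-1/2})$.*

For comparison, the construction in [2] uses $\log D=O(\Delta^{-2}\log(1/\epsilon))$ for one pair and output error $\epsilon$; see also [9]. The lower bound in [10] is of order $\Delta^{-1/8}$.

## 2 Resource theories

Universal catalysts have been studied for larger classes of operations. Lipka-Bartosik and Skrzypczyk [11] showed that many copies of any resourceful state catalyse the transitions allowed by the thermodynamic second laws, with a small error on the catalyst. Their idea of locating a tailored catalyst inside a generic one also underlies Lemma 7 below. Datta et al. [12] built a universal correlated catalyst for pure-state entanglement by combining catalysts for a finite net of transitions, with a small error on the output. Kim and Lee [13] found the size of a shared, exact and uncorrelated entanglement catalyst, for pairs that satisfy all Rényi inequalities with a margin.

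These works construct particular universal catalysts. Theorem 1 classifies them, in a setting with no errors and no external randomness. Our notion of embezzling is the unitary one. The weaker notion that allows classical communication is characterized in [14].

## 3 Open problems

If the eigenvalue ratios of $\omega$ generate a nontrivial discrete group, then $\omega^{\otimes n}$ is not universal. We do not know which transitions it does enable.

Theorem 1 covers all admissible pairs, but our proof of Theorem 3 needs the spectral assumptions defining $P_\eta$. We do not know whether the linear upper bound survives for degenerate or rank-deficient states.

## 4 The proof

We write $p,p',q$ for the decreasingly ordered spectra of $\rho,\rho',\sigma$, and $u$ for the uniform vector in $\mathbb R^d$. Distances to sets are measured in $\|\cdot\|_1$.

**Definition 5.** For probability vectors $p$ and $q$, let $R(p,q)$ be the set of ordered spectra of $\tau_S$, where $\tau$ runs over the states on $SC$ with spectrum $p\otimes q$ whose marginal $\tau_C$ has spectrum $q$.

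By local unitary freedom, $\rho\to_\sigma\rho'$ if and only if $p'\in R(p,q)$. Padding $q$ with zeros does not change $R(p,q)$, since $\tau$ is supported on $S\otimes\operatorname{supp}\tau_C$. A direct sum of unitaries gives the following rule:
$$\sigma=\bigoplus_iw_i\sigma_i\ \text{ and }\ \rho\to_{\sigma_i}\rho_i\ \text{ for all } i\quad\Longrightarrow\quad\rho\to_\sigma\sum_iw_i\rho_i. \tag{2}$$

The first lemma shows that a perturbed catalyst can still be returned exactly, at the price of a small change of the output.

**Lemma 6 (stability).** *The set $R(p,q)$ is compact and convex and contains $p^\downarrow$. For all $d,m$ there is $L_{d,m}$ such that, for probability vectors $p,\tilde p\in\mathbb R^d$ and $\beta,\tilde\beta\in\mathbb R^m$ and every $\alpha\in R(p,\beta)$,*
$$\operatorname{dist}(\alpha,R(\tilde p,\tilde\beta))\le L_{d,m}\big(\|p-\tilde p\|_1+\|\beta-\tilde\beta\|_1\big).$$

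*Proof.* We use two known results. First, the triples of ordered spectra of $(\tau,\tau_S,\tau_C)$, for states $\tau$ on $\mathbb C^d\otimes\mathbb C^m$, form a convex polytope [15, 16]. Hence
$$R(p,\beta)=\{\alpha:A\alpha\le b(p,\beta)\},$$
where the matrix $A$ depends only on $d,m$, and $b$ is an affine function of $((p\otimes\beta)^\downarrow,\beta^\downarrow)$. In particular $b$ is Lipschitz.

Second, by Hoffman's theorem [17] there is a constant $L_A$ such that
$$\operatorname{dist}(\alpha,\{\alpha':A\alpha'\le b\})\le L_A\|(A\alpha-b)_+\|_1$$
for all $\alpha$ and all $b$ for which the set is nonempty. Our sets are never empty, because the product state shows $\tilde p^\downarrow\in R(\tilde p,\tilde\beta)$. The claim follows. ∎

**Lemma 7.** *If $\beta\in\mathbb R^m$ and $\alpha\in R(p,\beta)$, then for all $\tilde p$ and all $q$, of any dimension,*
$$\operatorname{dist}(\alpha,R(\tilde p,q))\le L_{d,m}\big(\|p-\tilde p\|_1+2\,\delta(q\otimes\beta,q)\big).$$

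*Proof.* Pad and reorder $q$ so that it splits into blocks $b_i\in\mathbb R^m$ with $\sum_i\|b_i-q_i\beta\|_1=\delta(q\otimes\beta,q)$. With $w_i=\|b_i\|_1$ we get $\sum_i\|b_i-w_i\beta\|_1\le2\delta(q\otimes\beta,q)$. Apply Lemma 6 to $\tilde\beta=b_i/w_i$ for each nonzero block, and combine the outputs by (2). ∎

The remaining error is removed by the geometric observation at the centre of [3].

**Lemma 8 ([3]).** *In a finite-dimensional normed space, let $R$ be closed and convex. If every point of the closed ball of radius $s$ around $y$ is within $\epsilon<s$ of $R$, then $y\in R$.*

*Proof.* Otherwise a linear functional $\lambda$ of norm one satisfies $\lambda(y)>\sup_R\lambda$. The point of the ball that maximizes $\lambda$ is then at distance more than $s$ from $R$. ∎

Following [5], we express embezzlement as approximate translation invariance. For a probability vector $v$ define the probability density
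$$f_v(s)=e^{-s}\,\#\{i:v_i>e^{-s}\},$$
and let $\mu_v$ be the measure that puts mass $v_i$ at $-\log v_i$. Put $g(y)=e^yq(e^y)$. Then
$$f_{v\otimes q}=\mu_v*f_q,\qquad\|f_v-f_w\|_1=\delta(v,w), \tag{3}$$
$$\kappa(\sigma)=\sup_{|h|\le\log2}\|f_q-f_q(\cdot-h)\|_1=\sup_{|h|\le\log2}\|g-g(\cdot-h)\|_1. \tag{4}$$
The norm identities follow by computing the area between two decreasing graphs along either axis.

Taking $a=2$ in the definition of $\kappa$ gives $q_1\le\delta(q\otimes(\frac12,\frac12),q)\le\kappa$. Integrating $g-g(\cdot-\log2)$ over a half-line shows that $g$ has mass at most $\kappa$ on any interval of length $\log2$. It has mass $q_1$ on $(-\infty,0]$ and vanishes beyond $\log D$, where $D$ is the dimension of $\sigma$. Hence
$$q_1\le\kappa(\sigma),\qquad\kappa(\sigma)\ge\frac1{2+\log_2D}. \tag{5}$$

**Proof of Theorem 1, (a)⇒(b)⇒(c).** By (3) and (4), $\delta(q\otimes\beta,q)\le\kappa\sum_i\beta_i\lceil\log_2(1/\beta_i)\rceil$. So (a) implies (b).

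Assume (b), and write $q^{(n)}$ for the spectrum of $\sigma_n$. As in [3], the rank condition lets us rotate $\rho$ into the support of $\rho'$ and restrict to that support. We may thus assume that $p'$ has no zero entry. We prove:

$(*)$ *If $p^{(n)}\to p$ and $p'^{(n)}\to p'$, where $H(p)<H(p')$ and $p'$ is strictly positive, then $(p'^{(n)})^\downarrow\in R(p^{(n)},q^{(n)})$ for all large $n$.*

This gives (c). It also gives uniformity on compact sets, since a sequence of counterexamples would have a convergent subsequence.

Suppose first that the entries of $p'$ are distinct. In the hyperplane of normalized vectors, choose a closed ball $B$ around $p'^\downarrow$ consisting of ordered, strictly positive vectors with entropy above $H(p)$. By the CEC, each $\alpha\in B$ lies in $R(p,\beta)$ for some $\beta$. Lemma 7 and (b) give $\operatorname{dist}(\alpha,R(p^{(n)},q^{(n)}))\to0$. These functions of $\alpha$ are 1-Lipschitz, so they converge uniformly on $B$. By Lemma 8, $R(p^{(n)},q^{(n)})$ eventually contains the concentric ball of half the radius. This proves $(*)$ in this case.

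For general $p'$, split $q=q^{(n)}$ into its odd-numbered and even-numbered entries, with total weights $w_n$ and $1-w_n$. Since $q_1\to0$, we have $w_n\to\frac12$. Either normalized half $\hat q$ satisfies $\delta(\hat q\otimes(\frac12,\frac12),q)\le2q_1$. Tensoring with $(\frac12,\frac12)$ preserves $\delta$, and tensoring with $\beta$ does not increase it. Therefore
$$\delta(\hat q\otimes\beta,\hat q)\le\delta(q\otimes\beta,q)+4q_1,$$
and both halves form embezzling families.

Choose $v$ with zero sum such that both vectors $p'\pm v/2$ have distinct positive entries and entropy above $H(p)$. By the first case, the two halves eventually produce the diagonal states $p'^{(n)}+(1-w_n)v$ and $p'^{(n)}-w_nv$. By (2), they together produce $p'^{(n)}$. ∎

Clearly (c) implies (d). For the remaining implication we need two lemmas. From now on $c$, $C$ and implied constants depend only on $d$ and $\eta$. Define
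$$\Phi_v(s)=\int_s^\infty f_v=\sum_i\min(v_i,e^{-s}),$$
$$Q(p,r)=\|f_{p\otimes q}-f_{r\otimes q}\|_1+\|\Phi_{p\otimes q}-\Phi_{r\otimes q}\|_1.$$
The function $\psi(a)=\int_0^\infty\min(a,e^{-s})\,ds=a-a\log a$ is concave and increasing on $[0,1]$, with $\psi(0)=0$. So for probability vectors $t,r$ with all $r_x\ge\eta$,
$$\|\Phi_t-\Phi_r\|_1\le\sum_x|\psi(t_x)-\psi(r_x)|\le(1-\log\eta)\|t-r\|_1. \tag{6}$$
In particular $Q(t,r)\le C\|t-r\|_1$.

**Lemma 9.** *Let $p'\in R(p,q)$ with $p'_d\ge\eta$, and put $\Delta=H(p')-H(p)$. Then*
$$Q(p,p')\le C\sqrt\Delta,\qquad\Delta\ge2q_1(p'_1-p_1)_+^2.$$

*Proof.* The final state $\tau$ has mutual information $\Delta$. By Pinsker's inequality, $\|\tau-\rho'\otimes\sigma\|_1\le\sqrt{2\Delta}$. This bounds $\delta(p\otimes q,p'\otimes q)$, the first term of $Q$.

Write the diagonal of $\tau$ in the product eigenbasis of its marginals as $T(x,i)=q_it_i(x)$, with probability vectors $t_i$. Then $H(T)=H(q)+H(p')-I$, where $I=\sum_iq_iD_{\rm KL}(t_i\|p')$. By Schur's theorem $p\otimes q$ majorizes $T$, so $\Phi_{p\otimes q}\le\Phi_T$. Consequently
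$$\|\Phi_T-\Phi_{p\otimes q}\|_1=H(T)-H(p\otimes q)=\Delta-I,$$
and $I\le\Delta$. Since $\Phi_T(s)=\sum_iq_i\Phi_{t_i}(s+\log q_i)$, inequality (6) and Pinsker's inequality give
$$\|\Phi_T-\Phi_{p'\otimes q}\|_1\le C\sum_iq_i\|t_i-p'\|_1\le C\sqrt{2I}.$$
As $\Delta\le\log d$, the first claim follows. Majorization also gives $t_1(1)\le p_1$, so $I\ge2q_1(p'_1-p_1)_+^2$. ∎

**Lemma 10.** *There is a compact arc $\Gamma$ in the interior of $P_\eta$, on which the entropy is constant and the first entry is not, and a probability measure on $\Gamma$, such that every $\sigma$ satisfies*
$$\kappa(\sigma)\le C\,\mathbb E\,Q(r,r').$$
*Here $r$ and $r'$ are independent samples from the measure.*

*Proof.* Vary $r_1,r_2,r_3$ while fixing their sum, the other entries and the entropy. The resulting curves have tangent
$$v=\big(\log(r_2/r_3),\ \log(r_3/r_1),\ \log(r_1/r_2)\big),$$
with signs $(+,-,+)$. Choose a short arc in the interior of $P_\eta$ on which $v_1/r_1\ne v_3/r_3$. Then all $\log r_x$ and $\log(r_x/r_{x'})$, for distinct $x,x'\le3$, have nonvanishing derivatives along it. Give the arc a smooth density that is positive in its interior and vanishes to all orders at its ends.

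Let $\nu=\mu_r-\mu_{r'}$. Its Fourier transform is $\hat\nu(\xi)=Z_r(\xi)-Z_{r'}(\xi)$, where $Z_r(\xi)=\sum_{x\le3}r_x^{1+i\xi}$. The smooth function $V(\xi)=\mathbb E|\hat\nu(\xi)|^2$ has three properties.

1. We have $V=2\mathbb E|Z_r|^2-2|\mathbb EZ_r|^2$. By the choice of arc, each oscillating term is the Fourier transform of a smooth compactly supported function. So $V$ is the positive constant $2\mathbb E\sum_{x\le3}r_x^2$ plus a Schwartz function.

2. For $\xi\ne0$ we have $V(\xi)>0$. Otherwise $Z_r(\xi)$ is constant on the arc, so $\sum_xv_xr_x^{i\xi}=0$ there. Since $v_2=-(v_1+v_3)$ with $v_1,v_3>0$, this forces $(r_1/r_2)^{i\xi}=1$ along the arc. That is impossible, because $r_1/r_2$ varies.

3. The zero of $V$ at the origin has order exactly four. Indeed, $\nu$ has zero mass and zero mean. The second moment $\sum_xr_x\log^2r_x$ has derivative $\sum_xv_x\log^2r_x$ along the arc, which is a nonzero Vandermonde determinant.

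It follows that $\Omega(\xi)=\xi^4/((1+\xi^4)V(\xi))$ is smooth, and that $\Omega-\Omega(\infty)$ and $\Omega'$ are square integrable. So $\Omega$ is the Fourier transform of a finite measure. For $|h|\le\log2$ we have the identity
$$(1-e^{-i\xi h})\hat f_q=\Omega\;\mathbb E\left[(1-e^{-i\xi h})\,\overline{\hat\nu}\cdot\hat\nu\hat f_q+\frac{1-e^{-i\xi h}}{\xi}\,\frac{\overline{\hat\nu}}{\xi^2}\cdot\frac{\hat\nu\hat f_q}{\xi}\right].$$
Up to phases, $\hat\nu\hat f_q$ and $\hat\nu\hat f_q/\xi$ are the transforms of the two functions whose norms make up $Q(r,r')$. Every other factor is the transform of a measure of bounded total variation. For $\overline{\hat\nu}/\xi^2$ this holds because the second primitive of $\nu$ is bounded and supported in $[0,\log(1/\eta)]$. Young's inequality and (4) finish the proof. ∎

**Proof of Theorem 1, (d)⇒(a).** For $r,r'\in\Gamma$ and small $t>0$, the vector $r'_t=(1-t)r'+tu$ lies in $P_\eta$ and satisfies $ct\le H(r'_t)-H(r)\le Ct$. By Lemma 9 and (6),
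$$r'_t\in R(r,q)\quad\Longrightarrow\quad Q(r,r')\le C\sqrt t. \tag{7}$$
Take $d=3$ and any allowed $\eta$. By (d), for each $r,r',t$ the hypothesis of (7) eventually holds along $(\sigma_n)$. So $Q(r,r')\to0$ pointwise. Since $Q\le C$, dominated convergence and Lemma 10 give (a). ∎

**Proof of Corollary 2.** Let $\mu$ be the measure of the spectrum of $\omega$. The density of $\omega^{\otimes n}$ is $f_n=\mu^{*n}*f_{(1)}$, where $f_{(1)}(s)=e^{-s}\mathbf 1_{s>0}$. The functions $h\mapsto\|f_n-f_n(\cdot-h)\|_1$ are even, subadditive and 2-Lipschitz.

Let $h\neq0$ be the logarithm of a ratio of two eigenvalues. Then $\mu^{*n}$ is a mixture of shifted binomial distributions with step $h$, and the number of trials diverges in probability. So the functions tend to zero at $h$, and hence on the group generated by all such $h$. If this group is dense, they tend to zero uniformly on $[0,\log2]$, which is (a).

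If it is not dense, then $|\hat\mu(\xi)|=1$ for some $\xi\ne0$. Then $|\hat f_n(\xi)|=|1+i\xi|^{-1}$ for all $n$, and (4) shows that $\kappa$ stays away from zero. ∎

The upper bounds in Theorem 3 do not follow from Lemma 6, whose constant depends on the catalyst dimension. They rest on the following estimate, which is proven in the appendix by constructing the unitary.

**Proposition 11.** *Let $\varepsilon(\sigma)$ be the supremum of $\operatorname{dist}(r,R(p,q))$ over $p,r\in P_{\eta/2}$ with $H(p)=H(r)$. Then $\varepsilon(\sigma)\le C\kappa(\sigma)$ for every $\sigma$. The second state in (1) satisfies $\varepsilon(\sigma)\le C/\log^2D$.*

**Proof of Theorem 3 and Corollary 4.** We start with the lower bounds. Since $\kappa\le2$, we may assume that $\Delta(\sigma)$ is small. The hypothesis of (7) then holds for all $r,r'\in\Gamma$ and all small $t>C\Delta(\sigma)$. Lemma 10 gives $\kappa^2\le C\Delta(\sigma)$. Choosing $r,r'\in\Gamma$ with $r'_1-r_1\ge c$ and using the second part of Lemma 9 gives, in addition,
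$$\Delta(\sigma)\ge c\,q_1. \tag{8}$$

For the upper bounds we show that there is $\kappa_0>0$ such that
$$\kappa(\sigma)\le\kappa_0\quad\Longrightarrow\quad\Delta(\sigma)\le C(\varepsilon(\sigma)+q_1). \tag{9}$$
Fix a small $\Delta_0>0$. The pairs in $P_\eta$ with entropy gain at least $\Delta_0$ form a compact set. By the uniformity in Theorem 1, they are all served once $\kappa(\sigma)$ is below some $\kappa_0$.

Now let $p,p'\in P_\eta$ have gain $0<\Delta<\Delta_0$. Every normalized $\alpha$ within $c\Delta$ of $p'$ satisfies $0\le H(\alpha)-H(p)\le2\Delta$. By concavity, the entropy decreases along the ray $\alpha+s(\alpha-u)$, $s\ge0$, at a rate of at least $\log d-H(\alpha)\ge c$. So the ray reaches entropy $H(p)$ at some $s=O(\Delta)$, in a point $r\in P_{\eta/2}$. Thus $\alpha$ is a convex combination of $r$ and $u$.

The point $r$ is within $\varepsilon(\sigma)$ of $R(p,q)$. The point $u$ is within $dq_1$ of it: divide the entries of $q$ into $d$ groups with weights within $q_1$ of $1/d$, and let the groups control the $d$ cyclic shifts of $S$. By convexity, $\alpha$ is within $\varepsilon(\sigma)+dq_1$ of $R(p,q)$. Lemma 8 gives $p'\in R(p,q)$ as soon as $c\Delta>\varepsilon(\sigma)+dq_1$. This proves (9).

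Together with (5) and Proposition 11, (9) gives $\Delta(\sigma)\le C\kappa$ for $\kappa\le\kappa_0$. For larger $\kappa$, use $\Delta(\sigma)\le\log d$.

Finally consider the states (1), and put $L=\log D$. Their normalization constants are of order $L$. If $g$ is formed from the eigenvalues in the order listed in (1), it is within $O(1/L)$ in $\|\cdot\|_1$ of a function of total variation $O(1/L)$. Sorting does not increase the integrals defining $\kappa$. So $\kappa=O(1/L)$, and $\kappa=\Theta(1/L)$ by (5).

The first state has largest eigenvalue of order $1/L$, so (8) gives $\Delta(\sigma)=\Theta(1/L)$. The second has largest eigenvalue $O(L^{-3})$, so (9) and Proposition 11 give $\Delta(\sigma)=O(L^{-2})$. By (5), every state of dimension $D\ge2$ has $\Delta(\sigma)\ge cL^{-2}$. This proves the remaining claims. ∎

## Appendix: The construction of the unitary for Proposition 11

We first treat a stretch of eigenvalues that is close to a slowly modulated multiple of $1/i$. A general catalyst is then cut into such stretches.

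**Lemma 12.** *There are $\gamma,C>0$, depending only on $d\ge3$ and $\eta$, with the following property. Let $G$ be a positive $C^2$ function on $[y_-,y_+]$, where $e^{y_-}\ge\gamma^{-2}$. Suppose that $\ell=G'/G$ satisfies $|\ell|,|\ell'|\le\gamma$. For the integers $i$ with $y_-\le\log i<y_+$, put $\bar b_i=G(\log i)/i$, and let $b=(b_i)$ satisfy $|b_i-\bar b_i|\le\gamma\bar b_i$. Let $w=\sum_ib_i>0$. Then for all $p,r\in P_\eta$ with $H(p)=H(r)$,*
$$w\operatorname{dist}(r,R(p,b/w))\le C\mathcal E,$$
*where*
$$\mathcal E=G(y_-)+G(y_+)+\int_{y_-}^{y_+}G\,(\ell^2+|\ell'|)+\sum_i|b_i-\bar b_i|.$$

*Proof.* View a diagonal operator on $SC$ as a table with rows $x$ and columns $i$. We permute the entries of $p\otimes b$ so that the marginals are nearly right. We then correct the column sums exactly, using rotations of disjoint pairs of cells.

An integer $m$, depending only on $d$ and $\eta$, is fixed in Step 3. We choose $\gamma\le1/m$ afterwards, sufficiently small. In this proof the constants in $O(\cdot)$ do not depend on $m$ or $\gamma$, while $C$ may.

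The entries with $\log i$ within a constant distance of $y_\pm$ have total weight at most $C\mathcal E$. By (2) we can leave them untouched. So we may assume that the interval is long and that the indices are $m2^{k_0}\le i<m2^{k_1}$.

Group the columns $mj,\dots,mj+m-1$ into *node* $j$. The nodes $2^k\le j<2^{k+1}$ form *level* $k$. All nodes satisfy $j\ge1/\gamma$. On $[k_0\log2,k_1\log2]$ define
$$F(y)=G(y+\log m)/m,\qquad a(y)=e^{-y}F(y),\qquad a_j=a(\log j)=\bar b_{mj}.$$
From now on $\ell$ denotes the shifted function $F'/F$.

**Step 1: a permutation for the model spectrum $(a_j)$.** Let $v$ be the multiple of $u-r$ along which the derivative of $H$ at $r$ equals one. By concavity, $\|v\|_1\le2/(\log d-H(r))=O(1)$. Put
$$\theta=\tfrac12\sum_x(p_x\log^2p_x-r_x\log^2r_x),\qquad r(y)=r-\theta\,\ell(y)\,v.$$
For small $\gamma$ we have $r(y)\in P_{\eta/2}$, each function $r_x(y)a(y)$ is decreasing, and
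$$H(r(y))-H(p)=-\theta\,\ell(y)+O(\ell(y)^2). \tag{10}$$

Let $W=2+\log(2/\eta)$. Let $\chi(y)$ vanish within distance $10W$ of the two ends, equal one beyond distance $10W+1/\gamma$, and be linear in between. Call node $j$ *switched* if the integer part of $\int_{2^{k_0}}^z\chi(\log z')\,dz'$ increases between $z=j$ and $z=j+1$. Summation by parts gives, for any function $\varphi$ of total variation $\operatorname{Var}\varphi$,
$$\sum_{j\text{ switched}}\varphi(j)=\int\chi(\log z)\varphi(z)\,dz+O(\sup|\varphi|+\operatorname{Var}\varphi). \tag{11}$$

The *source table* has entries $p_xa_j$. The *target table* has entries $T(x,j)=r_x(\log j)a_j$ for switched $j$, and $T(x,j)=p_xa_j$ otherwise. Let $N_0(t)$ and $M_0(t)$ be the number and the sum of the source entries above $t$. Define $N_1(t)$ and $M_1(t)$ likewise for the target. Put
$$\epsilon_k=2^{-k}+\int_{|y-k\log2|\le4W}(\ell^2+|\ell'|+|\chi'|)\,dy=O(\gamma),$$
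where the integral is restricted to the domain. We claim that for $|\log(t/a_{2^k})|\le W$,
$$N_0(t)-N_1(t)=O(\epsilon_k2^k),\qquad M_0(t)-M_1(t)=O(\epsilon_k2^kt). \tag{12}$$

If $k\log2$ is within $5W$ of an end, each switched node has all its source and target entries on one side of $t$. Both differences then vanish.

Otherwise define $y_0,y_x,y'_x$ by
$$a(y_0)=p_xa(y_x)=r_x(y'_x)a(y'_x)=t.$$
These points lie in the window defining $\epsilon_k$. Let $\ell_0,\chi_0,F_0,\bar r$ be the values of $\ell,\chi,F,r(\cdot)$ at $y_0$. We have $\ell_0^2=O(\epsilon_k)$. On the window, $\ell$, $\chi$ and $r(\cdot)$ vary by $O(\epsilon_k)$, and
$$F(y)=F_0\big(1+\ell_0(y-y_0)+O(\epsilon_k)\big).$$
It follows that
$$y_x-y_0=(1+\ell_0)\log p_x+O(\epsilon_k),\qquad y'_x-y_0=(1+\ell_0)\log\bar r_x+O(\epsilon_k).$$
By (11), up to errors $O(\epsilon_k2^k)$, the difference $N_0-N_1$ equals
$$\chi_0e^{y_0}\sum_x\big(p_x^{1+\ell_0}-\bar r_x^{1+\ell_0}\big)=\chi_0e^{y_0}\big[\ell_0(H(\bar r)-H(p))+O(\ell_0^2)\big].$$
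Using (11) again, together with $\sum_xp_x=\sum_xr_x(y)$, we obtain
$$\begin{aligned}M_0-M_1&=\sum_x\Big(\int_{y_0}^{y_x}p_x\chi F\,dy-\int_{y_0}^{y'_x}r_x(y)\chi F\,dy\Big)+O(t)\\&=\chi_0F_0\big[(1+\ell_0)(H(\bar r)-H(p))+\theta\ell_0\big]+O(\epsilon_kF_0).\end{aligned}$$
By (10), both square brackets are $O(\ell_0^2)$. Since $F_0=e^{y_0}t$, this proves (12).

Now rearrange the source entries into a table $T'$, putting the $n$-th largest source entry in the cell of the $n$-th largest target entry. We claim that
$$T'(x,j)=T(x,j)(1+O(\epsilon_k))\quad\text{if }|\log(T(x,j)/a_{2^k})|\le W-1. \tag{13}$$
For $k$ near an end, $N_0=N_1$ in the range of (12), so these entries agree. For other $k$, the logarithms of the source entries $p_1a_j$ have spacing $O(2^{-k})$ throughout that range. Hence (12) and $\epsilon_k2^k\ge1$ give $N_0(te^s)\le N_1(t)\le N_0(te^{-s})$ with $s=O(\epsilon_k)$, which proves (13).

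All cells of level $k$ satisfy the condition in (13). So the errors $e_j=\sum_xT'(x,j)-a_j$ obey the first of the bounds
$$e_j=O(\epsilon_ka_j)\ \text{ on level }k,\qquad J_k:=\sum_{j<2^k}e_j=O(\epsilon_k2^ka_{2^k}). \tag{14}$$
For the second, take $t=a_{2^k}$. The cells with $T>t$ all belong to nodes $j<2^k$. They receive the $N_1(t)$ largest source entries, whose sum is $M_0(t)+O(t|N_0(t)-N_1(t)|)$. By (12) they contribute $O(\epsilon_k2^kt)$ to $J_k$. The other cells of these nodes number at most $d2^k$ and have $\eta t/2\le T\le t$, so (13) applies to them. Note also that $J_{k_0}=J_{k_1}=0$.

**Step 2: a correcting flow of bounded degree.** Apply $m$ copies of this permutation to the actual table. That is, if it moves $(x,j)$ to $(x',j')$, put $p_xb_{mj+l}$ in cell $(x',mj'+l)$ for $0\le l<m$. Every entry in row $x$ of node $j$ is now $T(x,j)(1+O(\gamma))$.

For $i$ in node $j$ put $\zeta_i=b_i-a_j=O(\gamma a_j)$, and let $\zeta^{(j)}$ be the sum of these numbers over the node. Define
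$$\mathcal E'=\sum_i|\zeta_i|+m\sum_k\epsilon_k2^ka_{2^k}.$$
Then $\mathcal E'\le C\mathcal E$. Indeed, monotonicity of $\bar b$ gives $\sum|\zeta_i|\le\sum|b_i-\bar b_i|+ma_{2^{k_0}}$. Moreover $m2^ka_{2^k}=G(\log(m2^k))$, and the terms $2^{-k}$ and $|\chi'|$ in $\epsilon_k$ contribute at most $C(G(y_-)+G(y_+))$.

The *surplus* of column $i$ is its sum minus $b_i$. The total surplus of node $j'$ is
$$me_{j'}+\sum_{(x,j)\text{ moved to node }j'}p_x\zeta^{(j)}-\zeta^{(j')}.$$
The following signed flows have exactly this net outflow at each node.

1. For each move from $(x,j)$ to node $j'$, send $p_x\zeta^{(j)}$ from $j'$ to $j$. This accounts for the terms containing $\zeta$.

2. To each node $j$ of level $k>k_0$, send $mJ_k/2^k$ from node $\lfloor j/2\rfloor$. The net outflow at a node of level $k$ is $m\bar e_k$, where $\bar e_k=(J_{k+1}-J_k)/2^k$ is the mean of $e_j$ on the level.

3. The numbers $m(e_j-\bar e_k)$ sum to zero on level $k$. Order the level so that each next term has sign opposite to the current partial sum, with zero counting as either sign. No partial sum then exceeds the largest term in absolute value. Send the partial sums along the resulting path.

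Discard loops and orient each edge so that its flow is nonnegative. The graph has degree at most $2d+5$, and each edge joins nodes with $|\log j-\log j'|=O(1)$.

Next we shorten the edges. Cut the range of $\log j$ into intervals with lengths between $\eta/20$ and $\eta/10$. Replace each edge by a path through one node in every interval strictly between those of its endpoints. An interval containing $n$ nodes is crossed by $O(n)$ edges, and we distribute these evenly among its nodes.

The resulting directed multigraph has in-degrees and out-degrees at most some $K=O(1)$. Adjacent nodes have $a_j/a_{j'}\le e^{\eta/4}$. By (14), each edge at node $j$ carries $O(m\gamma a_j)$, and the sum of all flows is $O(\mathcal E')$.

**Step 3: implementing the flow by rotations.** Since $K$ does not depend on $m$, we may set $m=2K+1$. In each node, attach the incoming edges to distinct columns among the first $K$. Attach the outgoing edges to distinct columns among the next $K$.

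After these flows, the remaining surpluses in a node sum to zero. Join its columns in a directed cycle, in their natural order. A nonnegative flow around this cycle removes the surpluses: take their partial sums and subtract the smallest. Each new edge carries $O(m\gamma a_j)$, and the sum of all flows is at most $C\mathcal E$.

We now assign to every edge a giving cell and a receiving cell, with rows chosen as follows.

| Column in the node | Receives from the cycle | Gives to the cycle | Edge to another node |
|---|---|---|---|
| first $K$ | row $2$ | row $1$ | receives in row $d$ |
| next $K$ | row $d$ | row $2$ | gives from row $1$ |
| last | row $d$ | row $1$ | none |

Since $d\ge3$, no cell is used twice. The two cells of an edge lie in different columns, and the giving cell has the strictly smaller row index.

Inside a node, the giving entry exceeds the receiving entry by at least $(\eta/2-O(\gamma))a_j$. For an edge between nodes, note that vectors in $P_{\eta/2}$ have first entry at least $1/d+\eta/2$ and last entry at most $1/d$. If $j$ is the giving node, the difference is therefore at least
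$$\big(1/d+\eta/2-e^{\eta/4}/d-O(\gamma)\big)a_j\ge(\eta/3-O(\gamma))a_j.$$
So for small $\gamma$, every edge has entries $A>B$ and flow $0\le J\le A-B$.

Rotate the span of its two cells by an angle $\vartheta$ with $\sin^2\vartheta=J/(A-B)$. The diagonal entries become $A-J$ and $B+J$. The new off-diagonal terms have the form $|x,i\rangle\langle x',i'|$ with $x\ne x'$ and $i\ne i'$, so both partial traces annihilate them. The rotations act on mutually orthogonal subspaces. Performing them all gives an operator $\tau$ with spectrum $p\otimes b$ and with $\tau_C=\operatorname{diag}(b)$ exactly.

**Step 4: the output.** The marginal $\tau_S$ is diagonal. By (13) and the bound on the flows, it is within $C\mathcal E$ of $m\sum_jT(\cdot,j)$. Unswitched nodes occur only within a constant distance of the ends. So this vector is within $C\mathcal E$ of
$$wr-\theta v\,m\sum_ja_j\ell(\log j).$$
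Finally,
$$m\sum_ja_j\ell(\log j)=m\int F'(y)\,dy+O(ma_{2^{k_0}}),$$
which is at most $C(G(y_-)+G(y_+))$ in absolute value. Sorting the entries of $\tau_S$ does not increase their distance from $wr$. ∎

**Proof of Proposition 11.** We apply Lemma 12 with $\eta/2$ in place of $\eta$.

Let $\sigma$ be arbitrary. Fix a smooth probability density $\phi$ supported in $[-\frac12,\frac12]$, and put
$$G=g*\phi,\qquad\Lambda=|g-G|+|G'|+|G''|+|G'''|.$$
The derivatives of $\phi$ have integral zero, so (4) gives $\int\Lambda=O(\kappa)$. In particular $\sup G=O(\kappa)$. For integers $k$ let $\Lambda_k=\int_{k-1}^{k+2}\Lambda$. On $[k-1,k+2]$, each of $|G-G(k)|$, $|G'|$ and $|G''|$ is at most $\Lambda_k$.

Call $k$ *good* if $e^k\ge\gamma^{-2}$ and $\Lambda_k<\gamma'G(k)$, where $\gamma'$ is a sufficiently small multiple of $\gamma^2$. For good $k$ we have $|\ell|,|\ell'|\le\gamma$ on $[k-1,k+2]$, where $\ell=G'/G$.

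We also have $|g-G|\le\gamma G$ on $[k,k+1]$. Indeed, $e^{-y}g(y)$ is nonincreasing. So a deviation $|g-G(k)|\ge\gamma G(k)/2$ at one point of $[k,k+1]$ would persist, with half that size, on an adjacent interval of length $\gamma/8$. This would contradict $\Lambda_k<\gamma'G(k)$.

Since $q_i=g(\log i)/i$, Lemma 12 applies to each maximal run of good intervals $[k,k+1)$. We sum its error terms over the runs.

- We have $G(\ell^2+|\ell'|)\le2|G'|+|G''|$ on the runs. So the integrals sum to $O(\kappa)$.
- Comparison with an integral, using that $G(\log z)/z$ decreases, bounds $\sum|q_i-\bar b_i|$ on a run by $\int_{y_--1}^{y_+}|g-G|+O(G(y_-))$. These integrals sum to $O(\kappa)$.
- With at most one exception, each endpoint of a run borders an interval $[k,k+1)$ with $G(k)\le\Lambda_k/\gamma'$. The value of $G$ at that endpoint is $O(\Lambda_k)$. At the exceptional endpoint we use $\sup G=O(\kappa)$. So the endpoint values sum to $O(\kappa)$.

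The remaining eigenvalues are left untouched. Those in intervals with $e^k<\gamma^{-2}$ have total weight $O(q_1)=O(\kappa)$. Those in any other interval that is not good have weight at most $\int_{k-1}^{k+1}g=O(\Lambda_k)$. Combining all blocks by (2) gives $\varepsilon(\sigma)=O(\kappa)$.

For the second state in (1), we may assume that $L=\log D$ is large. Take $G(y)=\sin^2(\pi y/L)/Z$, where $Z=\Theta(L)$ is the normalization constant, and take $b_i=\bar b_i$. Then
$$\ell=\frac{2\pi}L\cot\frac{\pi y}L,\qquad\ell'=-\frac{2\pi^2}{L^2\sin^2(\pi y/L)},\qquad G(\ell^2+|\ell'|)\le\frac{6\pi^2}{L^2Z}.$$
Lemma 12 applies on $[y_*,L-y_*]$ for a sufficiently large constant $y_*$. The integral in $\mathcal E$ is $O(L^{-2})$. The endpoint values of $G$, and the weight of the eigenvalues outside this interval, are $O(L^{-3})$. Hence $\varepsilon(\sigma)=O(L^{-2})$. ∎
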